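# Efficient estimation for semiparametric models with an ill-posed score operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study efficient estimation of a finite dimensional parameter when the likelihood is nonlinear in the nuisance parameter and the score operator need not have a bounded inverse. The model is fully specified and identifiable, and its likelihood ratios and scores satisfy second order smoothness and moment conditions. The parameter lies in a known ball of smoothness $\alpha$, for example a ball of a reproducing kernel Hilbert space. At the true value, the efficient information is nonsingular and the score operator is ill-posed of at most a known order $\sigma$. We construct an efficient estimator whenever $\alpha>\sigma+1/4$. It needs neither a least favorable direction nor an $n^{-1/4}$-consistent estimator of the nuisance parameter. The condition is exact: if $\alpha\le\sigma+1/4$, there is a model satisfying the same assumptions in which no estimator is efficient at every point.

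## 1 Introduction

In a semiparametric model, the law of an observation depends on a vector $\theta$ of interest and on a nuisance function $\eta$. The smallest asymptotic variance of a regular estimator of $\theta$ is determined by the efficient score $(I-\Pi)m_1$. Here $m_1$ is the score for $\theta$ and $\Pi$ is the projection onto the nuisance tangent space [20]. This projection rarely has a closed form, so methods that work from the model alone are valuable.

Imaizumi [12] proposes to represent the nuisance score operator $B$ in a reproducing kernel Hilbert space (RKHS) and to evaluate

$$\Pi=B(B^*B)^{-1}B^* \tag{1}$$

numerically. The main theorem of that paper, its Theorem 2, asserts the efficient limit law under an entropy condition, a rate condition on $\hat\eta$, and continuous invertibility of $B^*B$. The kernel representation also takes $B$ to be compact. Compactness and continuous invertibility are compatible only in finite dimension, so an infinite dimensional theory for compact $B$ has to give up invertibility. Then (1) is unavailable, a least favorable direction $a^*$ with $Ba^*=\Pi m_1$ may not exist, and $\eta$ may be estimable only slowly.

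Several general theories bear on this problem.

- Sieve methods [1, 10] allow ill-posed nonlinear models, and automatic debiasing [19] covers general losses. These are first order methods. If one knows only that the second derivative is bounded, their remainder is of order $\|\hat\eta-\eta_0\|^2$, which calls for a rate faster than $n^{-1/4}$.
- The Bernstein–von Mises theorem of [15] for nonlinear inverse problems assumes a solution of the information equation. The results of [3] concern linear inverse problems.
- Higher order corrections pass the $n^{-1/4}$ barrier for smooth functionals of directly estimable parameters [9, 14, 16] and for missing data models [18]. They also do so for moment models with a finite dimensional nuisance parameter and a left invertible Jacobian [5].
- The closest results concern *quadratic* functionals in *linear* inverse problems [6, 7, 8]. There the root-$n$ regime begins at smoothness $\sigma+1/4$, where $\sigma$ is the order of ill-posedness. This extends the threshold $1/4$ of Bickel and Ritov [4].

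We show that the same threshold suffices for general smooth likelihood models, in which the score operator depends on the unknown $\eta$ and $\theta$ is determined only implicitly. Invertibility is replaced by the one-sided bound $\|Bv\|\ge c\|v\|_{-\sigma}$ at the true value. The case $\sigma=0$ is the invertibility condition of [12]. Under this bound, nonsingular efficient information, and the identification and smoothness conditions of Assumption 1, Theorem 1 gives an efficient estimator if $\alpha>\sigma+1/4$.

For comparison, the usual rate $n^{-\alpha/(2\alpha+2\sigma+1)}$ for $\eta$ is faster than $n^{-1/4}$ only if $\alpha>\sigma+1/2$. Theorem 2 shows that our condition cannot be weakened, even to $\alpha\ge\sigma+1/4$. Unlike [12], we treat likelihoods rather than arbitrary losses. This is the case in which the limit variance in [12] is identified with the information bound.

The estimator starts from a ridge version of the operator $B(B^*B)^{-1}$ in (1). It then takes a Newton step in which different columns of the Jacobian are evaluated at different estimates: the more ill-posed the direction, the coarser the estimate. This choice keeps the step both stable and nearly unbiased. It is inspired by the hyperbolic truncation of higher order influence functions in [18]. The remaining bias is removed by estimating a Taylor polynomial without bias, an idea used in [9, 14, 16].

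Section 2 describes the model. Section 3 gives the estimator and the main theorem. Section 4 treats sharpness, and Section 5 concludes. Proofs are in the Appendix.

## 2 Semiparametric model and efficient estimation

### 2.1 Semiparametric model

We observe i.i.d. $Z_1,\dots,Z_n$ from $P_{\vartheta_0}$, where $\vartheta=(\theta,\eta)\in\mathbb R^p\times\mathcal H$ and $\mathcal H$ is a separable Hilbert space. Fix an orthonormal basis $(e_j)$ whose first $p$ elements are the coordinates of $\theta$, and identify the parameter space with $\ell^2$. Write

$$\|v\|_s^2=\sum_j j^{2s}v_j^2,\qquad \|v\|=\|v\|_0,\qquad \mathcal K=\{\vartheta:\|\vartheta\|_\alpha\le R\},$$

where $\alpha,R>0$. The family $\{P_\vartheta:\vartheta\in\mathcal K\}$ is known, and $\|\vartheta_0\|_\alpha<R$. Let $\pi_d$ be the projection onto the first $d$ coordinates. Then $\|\vartheta-\pi_d\vartheta\|\le Rd^{-\alpha}$ on $\mathcal K$.

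Suppose that $\mathcal H$ is an $L^2$ space and the basis consists of the eigenfunctions of a Mercer kernel with eigenvalues of order $j^{-2\alpha}$. Then $\|\cdot\|_\alpha$ is equivalent to the RKHS norm on the nuisance component.

#### 2.1.1 Examples

**Partially linear model with an indirect nuisance function.** Let $X$ be uniform on the circle, and let $W\in\{0,1\}$. The function $P(W=1\mid X)$ is known and bounded away from $0$ and $1$, but need not be continuous. We observe $(Y,W,X)$, where

$$Y=\theta W+\{b*f_W(\eta)\}(X)+\xi .$$

The noise $\xi$ is independent standard normal, $f_0$ is the identity, and $f_1$ is a known $C^\infty$ function such as $\exp$. The known filter $b$ has Fourier coefficients of modulus $\asymp(1+|j|)^{-\sigma}$, with $\sigma>1/2$. We take $\mathcal H=L^2$ with the trigonometric basis.

**Gaussian sequence model.** Let $p=1$ and $\eta=(\eta_j)_{j\ge2}$. One observation is a sequence $Z=(Z^j)_{j\ge1}$ of independent $N(\mu_j,1)$ variables, with

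$$\mu_1=\theta-\|\eta\|^2,\qquad \mu_j=j^{-\sigma}\eta_j\quad(j\ge2). \tag{2}$$

### 2.2 Regularity of the model

Let $\|\cdot\|_{q,\vartheta}$ be the $L^q(P_\vartheta)$ norm, and set $\tau=\min\{1,1/(4\alpha)\}$.

**Assumption 1.** *For each $\vartheta\in\mathcal K$ there are a linear map $S_\vartheta$ from $\ell^2$ to the mean zero functions in $L^2(P_\vartheta)$, and a symmetric bilinear map $Q_\vartheta$ into $L^2(P_\vartheta)$, both with jointly measurable versions. For a constant $M$, the following hold whenever $\vartheta,\vartheta+h\in\mathcal K$ and $v,v'\in\ell^2$.*

***i. Identification.*** *The laws $P_\vartheta$ are distinct and mutually absolutely continuous. Write $\Lambda=dP_{\vartheta+h}/dP_\vartheta$.*

***ii. Moments.*** *$\|\Lambda-1\|_{4,\vartheta}\le M\|h\|$ and $\|S_\vartheta v\|_{4,\vartheta}\le M\|v\|$.*

***iii. Lipschitz score.*** *$\|S_{\vartheta+h}v-S_\vartheta v\|_{2,\vartheta}\le M\|h\|\|v\|$.*

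***iv. Second order expansion.*** *$\|Q_\vartheta[v,v']\|_{2,\vartheta}\le M\|v\|\|v'\|$ and*

$$\|\Lambda-1-S_\vartheta h-\tfrac12Q_\vartheta[h,h]\|_{2,\vartheta}\le M\|h\|^{2+\tau}.$$

Since $\mathcal K$ is bounded, a cubic remainder suffices in iv. The second derivative need not share the smoothing property of the score operator.

### 2.3 Efficient score

We use the subscript $0$ for quantities at $\vartheta_0$. For $v=(v_\theta,v_\eta)$, write $S_0v=v_\theta^Tm_1+Bv_\eta$. Let $\Pi$ be the projection onto the closure of the range of $B$, and define

$$\tilde m=(I-\Pi)m_1,\qquad \Sigma_*=E_0[\tilde m\tilde m^T].$$

**Assumption 2.** *The following hold at $\vartheta_0$.*

***i. Order of ill-posedness.*** *For a known $\sigma\ge0$ and some $c>0$, $\|Bv\|_{2,0}\ge c\|v\|_{-\sigma}$ for all $v\in\mathcal H$.*

***ii. Information.*** *$\Sigma_*$ is nonsingular.*

No matching upper bound on $B$ is assumed, and $\Pi m_1$ need not belong to the range of $B$.

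Let $D=\mathrm{diag}(j^{-\sigma})$. We have $\|S_0v\|_{2,0}^2\ge v_\theta^T\Sigma_*v_\theta$ and $\|Bv_\eta\|_{2,0}\le\|S_0v\|_{2,0}+M\|v_\theta\|$. Hence Assumption 2 gives

$$\|Dv\|\le C\|S_0v\|_{2,0}\qquad(v\in\ell^2). \tag{3}$$

Throughout, $c$ and $C$ are positive constants that do not depend on $n$.

#### 2.3.1 Examples (continued)

**Partially linear model.** Let $\alpha>\sigma+1/4$, so that $\alpha>3/4$, and write $G_\vartheta$ for the regression function. The functions $\eta$ in $\mathcal K$ are uniformly bounded. Since $b\in L^2$, Young's inequality gives

$$\|G'_\vartheta v\|_\infty\le C\|v\|,\qquad \|G''_\vartheta[v,v']\|_{L^2}\le C\|v\|\|v'\|.$$

By Young's inequality and Sobolev interpolation, the second order Taylor remainder of $G$ has $L^2$ norm at most

$$C\|h_\eta\|_\infty\|h\|^2\le C\|h\|^{3-1/(2\alpha)}\le C\|h\|^{2+\tau}.$$

Now expand $\Lambda=\exp(\Delta\xi-\Delta^2/2)$, where $\Delta=G_{\vartheta+h}-G_\vartheta$. This verifies conditions ii–iv of Assumption 1 with

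$$S_\vartheta v=\xi G'_\vartheta v,\qquad Q_\vartheta[v,v']=\xi G''_\vartheta[v,v']+(\xi^2-1)(G'_\vartheta v)(G'_\vartheta v').$$

The observations with $W=0$ identify $\eta$ and give Assumption 2-i. Those with $W=1$ then identify $\theta$.

The Sobolev space $H^\sigma$ is an algebra containing $f_1'(\eta_0)$, so multiplication by this function is bounded on $H^{-\sigma}$. Thus $\|b*(f_1'(\eta_0)v)\|\le C\|b*v\|$. It follows that

$$\Sigma_*\ge c\inf_v\{\|b*v\|^2+\|1-b*(f_1'(\eta_0)v)\|^2\}>0.$$

**Gaussian sequence model.** The map $\vartheta\mapsto\mu$ is an injective continuous quadratic map on $\ell^2$. The Hermite expansion of the Gaussian likelihood ratio gives Assumption 1 with a cubic remainder, for all $\alpha>0$ and $\sigma\ge0$. Moreover,

$$\|S_0v\|_{2,0}^2=(v_1-2\langle\eta_0,v_\eta\rangle)^2+\|v_\eta\|_{-\sigma}^2 .$$

Hence Assumption 2 holds if $\|\eta_0\|_\sigma<\infty$. In that case

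$$\Sigma_*^{-1}\tilde m=(Z^1-\mu_1)+2\sum_{j\ge2}j^\sigma\eta_{0,j}(Z^j-\mu_j),\qquad \Sigma_*^{-1}=1+4\|\eta_0\|_\sigma^2. \tag{4}$$

#### 2.3.2 Relation to the efficient variance bound

Let $\psi=\Sigma_*^{-1}\tilde m$. We call $\hat\theta$ *efficient* at $\vartheta_0$ if

$$\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i)+o_P(1). \tag{5}$$

This is equivalent to regularity together with the optimal limit law $\mathcal N(0,\Sigma_*^{-1})$ [20, Lemma 25.23]. Regularity here refers to the submodels that vary finitely many coordinates.

## 3 Method

In this section $\alpha>\sigma+1/4$, so $\tau=1/(4\alpha)$. We set aside a fixed number of disjoint auxiliary subsamples, each of size $n_0=\lceil n/\log n\rceil$. The remaining $N=n-o(n)$ observations form the main sample.

### 3.1 Operator estimation

Let $\tilde\vartheta\in\mathcal K$ be a pilot value and let $\rho\in(0,1]$. Write $\tilde S$, $\tilde Q$ and $\tilde E$ for the derivatives and the expectation at $\tilde\vartheta$. Let $\tilde{\mathcal I}=\tilde S^*\tilde S$ be the information operator there. Define the *dual scores*

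$$\phi_j=\tilde S(\tilde{\mathcal I}+\rho^2I)^{-1}De_j,\qquad \phi=(\phi_1,\dots,\phi_K)^T. \tag{6}$$

Their expectation under $P_\vartheta$ is approximated by the known quadratic map

$$F(\vartheta)=\tilde E\Big[\phi\,\Big\{\tilde S(\vartheta-\tilde\vartheta)+\tfrac12\tilde Q[\vartheta-\tilde\vartheta,\vartheta-\tilde\vartheta]\Big\}\Big].$$

We extend $F$ polynomially to complex $\ell^2$. Transposes below do not involve conjugation.

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold and $\|\tilde\vartheta-\vartheta_0\|\le\rho$. Then, with $C$ independent of $\rho$, $K$ and $\tilde\vartheta$,*

$$\mathrm{Cov}_0(\phi)\preceq CI,\qquad \|F''\|\le C,\qquad \|E_0\phi-F(\vartheta_0)\|\le C\rho^{2+\tau},$$

*and for every complex $\vartheta$,*

$$\|F'(\vartheta)-D\pi_K\|\le C(\rho+\|\vartheta-\vartheta_0\|). \tag{7}$$

Thus the dual scores approximately diagonalize the model. They also yield a pilot with nearly the usual nonparametric rate. Put $\beta=\alpha/(2\alpha+2\sigma+1)$.

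**Lemma 2.** *Suppose that Assumptions 1 and 2 hold. For each $\varepsilon\in(0,\beta)$ there is a $\mathcal K$-valued estimator $\tilde\vartheta$, based on a fixed number of auxiliary subsamples, such that $\|\tilde\vartheta-\vartheta_0\|=o_P(n^{-\beta+\varepsilon})$.*

### 3.2 Estimation of the parameter

Fix $\varepsilon>0$ so small that

$$\begin{gathered}
\beta-2\varepsilon>\frac{\sigma}{2\alpha+2\sigma},\qquad (2+\tau)(\beta-\varepsilon)>\tfrac12+\varepsilon,\\
\frac{(2\sigma+\frac12)(\frac12+\varepsilon)}{2\alpha}<\tfrac12-2\varepsilon,\qquad \frac{\frac12+\varepsilon}{2\alpha}<\frac1{2\alpha+2\sigma}.
\end{gathered} \tag{8}$$

At $\varepsilon=0$ the first inequality reads $2\alpha^2>2\sigma^2+\sigma$, the next two read $\alpha>\sigma+1/4$, and the last reads $\alpha>\sigma$. So such an $\varepsilon$ exists.

Set $\rho=n^{-\beta+\varepsilon}$ and $J=\lceil1/\varepsilon\rceil$. Choose powers of two $d$ and $K$ with

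$$d^{2\alpha}\asymp n^{1/2+\varepsilon},\qquad K^{\alpha+\sigma}\asymp n^{1/2}.$$

For large $n$ we have $p\le d\le K\le d^2$. Write $K=2^Ld$ and define

$$d_i=2^{-i}d,\qquad K_i=2^id\qquad(0\le i\le L).$$

Then $d_iK_i=d^2$ and $L=O(\log n)$. The projections onto the frequency bands are $\chi_0=\pi_d$ and $\chi_i=\pi_{K_i}-\pi_{K_{i-1}}$ for $i\ge1$.

Each coordinate $\theta_l$, $l\le p$, is estimated in four steps.

**Step 1.** Compute the pilot of Lemma 2, the dual scores $\phi$, and the map $F$.

**Step 2.** For $x\in\mathbb C^d$, let $t_i(x)\in\mathbb C^{d_i}$ be the limit of the iteration

$$t\mapsto t+D^{-1}\pi_{d_i}\{x-F(t)\}, \tag{9}$$

started at $\pi_{d_i}\tilde\vartheta$. Thus $t_i(x)$ matches the first $d_i$ moments. Form the $K\times K$ matrix

$$A(x)=\sum_{i=0}^LF'(t_i(x))\chi_i. \tag{10}$$

**Step 3.** Define

$$u(x)=A(x)^{-T}e_l,\qquad g(x)=e_l^Tt_0(x)-u(x)^TF(t_0(x)).$$

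For $x=\pi_dy$, the value $g(x)+u(x)^Ty$ is the $l$th coordinate of a Newton step for the equation $F(\vartheta)=y$. The step starts at $t_0(x)$ and uses the Jacobian (10).

Let $\tilde x$ be the mean of $\pi_d\phi$ over a fresh auxiliary subsample. Let $g_J$ and $u_J$ be the Taylor polynomials of degree $J$ of $g$ and $u$ at $\tilde x$. Put

$$T(y)=g_J(\pi_dy)+u_J(\pi_dy)^Ty.$$

**Step 4.** Let $\hat\theta_l$ be the U-statistic of the polynomial $T$. That is, replace each monomial $y_{j_1}\cdots y_{j_a}$ by the average of $\phi_{j_1}(Z_{i_1})\cdots\phi_{j_a}(Z_{i_a})$ over distinct indices $i_1,\dots,i_a$ of the main sample.

If $g$ and $u$ are not defined and holomorphic near $\tilde x$, use the pilot as the estimate. This event will have probability tending to zero.

### 3.3 Theory of the method

Let $y_*=F(\vartheta_0)$ and $x_*=\pi_dy_*$. Set $V(x)=g(x)+u(x)^Ty_*$, so that the Newton step equals $V(x)+u(x)^T(y-y_*)$. On $\mathbb C^d$ define

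$$|x|_*=\max_{0\le i\le L}\sqrt{n/d_i}\,\|\pi_{d_i}x\|,\qquad \mathcal D=\{x:|x-x_*|_*<n^\varepsilon\}.$$

The next lemma is the central step. The Newton step has negligible bias at $x_*$, and it is stable on a complex domain that is polynomially larger than the sampling error.

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold and $\|\tilde\vartheta-\vartheta_0\|\le\rho$. For large $n$, the functions $g$, $u$ and $V$ are holomorphic on $\mathcal D$. With $\omega_n=n^{-\varepsilon}\log n$,*

$$\sup_{x\in\mathcal D}\{\|u(x)-l^\sigma e_l\|+\|\nabla V(x)\|\}\le C\omega_n,\qquad |V(x_*)-\theta_{0,l}|\le C\omega_nn^{-1/2}.$$

Bounds on a complex domain control U-statistics without any loss in the dimension.

**Lemma 4.** *Let $\xi_1,\dots,\xi_N$ be i.i.d. centered vectors in $\mathbb R^K$ with covariance at most $C_0I$, where $N\ge\max\{n/2,2J+2\}$. Let $q$ be a scalar polynomial and $w$ a vector of $K$ polynomials, all with real coefficients and degree at most $J$. Suppose that $|q|\le\bar q$ and $\|w\|\le\bar w$ on the polydisc*

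$$\{\Delta\in\mathbb C^K:\max_j|\Delta_j|\le n^{-1/2}\}.$$

*Then the U-statistic $\hat U$ of $U(\Delta)=q(\Delta)+w(\Delta)^T\Delta$, computed from the $\xi_i$, satisfies*

$$E\hat U^2\le C(\bar q^2+\bar w^2/n),$$

*where $C$ depends only on $J$ and $C_0$.*

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\alpha>\sigma+1/4$. Then the estimator of Section 3.2 satisfies (5). In particular,*

$$\sqrt n(\hat\theta-\theta_0)\to\mathcal N(0,\Sigma_*^{-1})$$

*in distribution. The upper left $p\times p$ block of $(\tilde{\mathcal I}+\rho^2I)^{-1}$ converges in probability to $\Sigma_*^{-1}$.*

The last statement gives asymptotically valid Wald intervals. By Section 2.3.1, the theorem applies to the partially linear example whenever $\alpha>\sigma+1/4$.

## 4 Sharpness of the smoothness condition

Consider model (2) with $R=1$. Call $\vartheta_0$ *admissible* if $\|\vartheta_0\|_\alpha<1$ and $\|\eta_0\|_\sigma\le1$. Assumption 1 holds for this model. Assumption 2 holds at every admissible point, with $\Sigma_*\ge1/5$.

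**Theorem 2.** *Consider model (2) with $\sigma\ge0$ and $0<\alpha\le\sigma+1/4$.*

*(a) Suppose that an estimator is efficient at every admissible point with finitely many nonzero coordinates. Then it fails to be root-$n$ consistent at some admissible point. In particular, no estimator is efficient at all admissible points.*

*(b) If $\alpha<\sigma+1/4$, every estimator fails to be root-$n$ consistent at some admissible point.*

Part (b) is a pointwise form of the known lower bounds for quadratic functionals [7, 8]. Part (a) also covers equality in the smoothness condition. The proof uses random signs as in [13], and combines infinitely many scales in one parameter as in [17].

## 5 Conclusion

For likelihood models satisfying Assumptions 1 and 2, efficient estimation is guaranteed exactly when $\alpha>\sigma+1/4$. Continuous invertibility of $B^*B$, a least favorable direction and an $n^{-1/4}$ rate are all unnecessary. Particular models may of course allow less smoothness.

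The result holds at each fixed parameter value, and the estimator uses $\alpha$, $\sigma$ and $R$. Since the model must be fully specified, a covariate distribution has to be known or included in $\eta$. We have not studied computational cost or finite sample performance.

## A Proof of Lemma 1

Put $\delta=\|\tilde\vartheta-\vartheta_0\|$ and $\Lambda=dP_0/dP_{\tilde\vartheta}$. By Hölder's inequality and Assumption 1-ii,

$$\big|E_0(\tilde Sv)^2-\tilde E(\tilde Sv)^2\big|=\big|\tilde E[(\tilde Sv)^2(\Lambda-1)]\big|\le M^2\delta\|v\|\,\|\tilde Sv\|_{2,\tilde\vartheta}.$$

Together with Assumption 1-iii, this gives

$$\big|\|\tilde Sv\|_{2,0}-\|\tilde Sv\|_{2,\tilde\vartheta}\big|\le M^2\delta\|v\|,\qquad \|\tilde Sv-S_0v\|_{2,0}\le M\delta\|v\|. \tag{11}$$

Let $\tilde H=\tilde{\mathcal I}+\rho^2I$. From (3), (11) and $\delta\le\rho$ we obtain $\|Dv\|\le C\|\tilde H^{1/2}v\|$. Equivalently, $\|\tilde H^{-1/2}D\|\le C$. Hence

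$$\|\tilde S\tilde H^{-1}Da\|_{2,\tilde\vartheta}\le C\|a\|,\qquad \|\tilde H^{-1}Da\|\le C\|a\|/\rho. \tag{12}$$

Applying (11) to $v=\tilde H^{-1}Da$ shows that $\|a^T\phi\|_{2,0}\le C\|a\|$. This is the covariance bound.

By (12), the map $f\mapsto\tilde E[\phi f]$ from $L^2(P_{\tilde\vartheta})$ to $\mathbb R^K$ has norm at most $C$. Also $E_0\phi=\tilde E[\phi(\Lambda-1)]$, because $\tilde E\phi=0$. Assumption 1-iv now gives the bounds on $F''$ and on $E_0\phi-F(\vartheta_0)$.

Finally,

$$F'(\tilde\vartheta)=\pi_KD\tilde H^{-1}\tilde{\mathcal I}=D\pi_K-\rho^2\pi_KD\tilde H^{-1}.$$

The last term has norm at most $C\rho$ by (12). The bound on $F''$ then yields (7). ∎

## B Proof of Lemma 2

*An initial rate.* Let $\vartheta_0+h\in\mathcal K$ and $\Lambda=dP_{\vartheta_0+h}/dP_0$. Since $\|h\|_\alpha\le2R$, interpolation gives $\|h\|_{-\sigma}\ge c\|h\|^{1+\sigma/\alpha}$. By (3), Assumption 1-iv and $\sigma<\alpha$, we have for small $\|h\|$

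$$\|\Lambda-1\|_{2,0}\ge c\|h\|^{1+\sigma/\alpha}-C\|h\|^2\ge\|h\|^2.$$

The inequality $\|f\|_2^3\le\|f\|_1\|f\|_4^2$ and Assumption 1-ii then give

$$\|\Lambda-1\|_{1,0}\ge c\|h\|^4. \tag{13}$$

The set $\mathcal K$ is compact, and $\vartheta\mapsto P_\vartheta$ is injective and Lipschitz in total variation. So (13) holds on all of $\mathcal K$ after decreasing $c$.

We use the following property of the minimum distance estimator [21; 11, Chapters 6–7]. Given $G$ candidate densities and $n_0$ observations, it selects a candidate whose expected $L^1$ error is at most three times the smallest error among the candidates, plus $C\sqrt{\log(2G)/n_0}$.

Truncation and a volume bound give a $\delta$-net of $\mathcal K$ with $\log G\le C\delta^{-1/\alpha}\log(1/\delta)$. Take $\delta=n^{-\alpha/(2\alpha+2)}$. The $L^1$ error is then $O_P(\delta)$, which is $o_P(n^{-1/10})$ because $\alpha>1/4$. By (13), the selected parameter has error $o_P(n^{-1/40})$.

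*Improvement.* We use regularized Newton steps, in the spirit of [2]. Suppose that the current estimate $\tilde\vartheta$ has error $o_P(n^{-b})$. Put

$$\kappa=\min\{2b/(\alpha+\sigma),\ \beta/\alpha\}.$$

For this step only, form (6) with $\rho=n^{-b}$ and $K=\lceil n^\kappa\rceil$. Let $\bar\phi$ be the mean of $\phi$ over a fresh auxiliary subsample.

Since $F(\tilde\vartheta)=0$, Lemma 1 shows that, with probability tending to one,

$$\|E_0\phi-D\pi_K(\vartheta_0-\tilde\vartheta)\|\le C\rho^2.$$

With the covariance bound, it follows that $\pi_K\tilde\vartheta+D^{-1}\bar\phi$ has error

$$O_P\big(K^{-\alpha}+K^\sigma\rho^2+K^{\sigma+1/2}n_0^{-1/2}\big)=O_P\big(n^{-\alpha\kappa}\sqrt{\log n}\big).$$

Projection onto the closed convex set $\mathcal K$ does not increase this error.

Fix $\gamma$ with $1<\gamma<2\alpha/(\alpha+\sigma)$. We have replaced the exponent $b$ by $\min\{\gamma b,\beta-\varepsilon\}$, which is smaller than $\alpha\kappa$. Starting from $b=1/40$, a fixed number of steps reaches $\beta-\varepsilon$. ∎

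## C Proof of Lemma 3

Put $r_i=\rho+d_i^{-\alpha}+n^{\varepsilon-1/2}d_i^{\sigma+1/2}$. From $d_iK_i=d^2$ and (8),

$$r_iK_i^\sigma\le\rho K^\sigma+d^{-2\alpha}K^{\alpha+\sigma}+n^{\varepsilon-1/2}d^{2\sigma+1/2}\le Cn^{-\varepsilon}. \tag{14}$$

Since $d_i\le K_i$, the same bound holds for $r_id_i^\sigma$.

*The moment equations.* Fix $x\in\mathcal D$. Consider the map (9) on the closed ball in $\mathbb C^{d_i}$ with center $\pi_{d_i}\vartheta_0$ and radius $2r_i$. This ball contains the starting point, and its points are within $Cr_i$ of $\vartheta_0$. By (7), the derivative of the map has norm at most $Cd_i^\sigma r_i$ on the ball. This is at most $1/2$ for large $n$.

Since $\pi_{d_i}D(I-\pi_{d_i})=0$, (7) also gives

$$\|\pi_{d_i}\{F(\vartheta_0)-F(\pi_{d_i}\vartheta_0)\}\|\le C(\rho+d_i^{-\alpha})d_i^{-\alpha}.$$

So the map moves the center by at most

$$d_i^\sigma\|\pi_{d_i}(x-x_*)\|+Cn^{-\varepsilon}d_i^{-\alpha}\le r_i.$$

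It is therefore a contraction of the ball into itself. Its iterates are polynomials in $x$ and converge uniformly on $\mathcal D$, so $t_i$ is holomorphic.

The distance from the fixed point to the center is at most twice the displacement of the center. Using this, and differentiating the fixed point equation, we get

$$\|t_i(x)-\vartheta_0\|\le Cr_i,\qquad \|t_i(x_*)-\vartheta_0\|\le Cd_i^{-\alpha},\qquad \|t_i'(x)\|\le2d_i^\sigma. \tag{15}$$

*The Jacobian.* On $\mathbb C^K$ write $A=(I+\mathcal E)D$, where

$$\mathcal E=\sum_{i=0}^L\{F'(t_i)-D\pi_K\}\chi_iD^{-1}.$$

By (7), (14) and (15), $\|\mathcal E\|\le C\sum_ir_iK_i^\sigma\le C\omega_n$. Hence $A^{-1}=D^{-1}(I+\mathcal E)^{-1}$ exists and is holomorphic, and

$$\|\chi_iA^{-1}\|\le2K_i^\sigma,\qquad \|u-l^\sigma e_l\|\le C\omega_n. \tag{16}$$

In particular $\|u\|\le C$.

*The gradient of $V$.* Let $\nu(x)=F(\vartheta_0)-F(t_0(x))$, so that $V=e_l^Tt_0+u^T\nu$. The first $d$ coordinates of $\nu$ equal $x_*-x$, whose norm is at most $d^{-\sigma}r_0$. Since $t_0\in\mathbb C^d$, (7) bounds the norm of the other coordinates by

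$$\|D(I-\pi_d)\vartheta_0\|+Cr_0^2\le Rd^{-\alpha-\sigma}+Cr_0^2.$$

With (14), we obtain $\|\nu\|\le Cd^{-\sigma}r_0$.

Differentiate in a unit direction $v\in\mathbb C^d$:

$$V'v=\{e_l^T-u^TF'(t_0)\}\,t_0'v-\sum_{i=0}^Lu^TF''[t_i'v,\ \chi_iA^{-1}\nu].$$

The first term vanishes. Indeed, $t_0'v\in\mathbb C^d$, the maps $A$ and $F'(t_0)$ agree on $\mathbb C^d$, and $u^TA=e_l^T$. By (14)–(16), the sum is at most

$$C\sum_{i=0}^Ld_i^\sigma K_i^\sigma d^{-\sigma}r_0=C(L+1)d^\sigma r_0\le C\omega_n.$$

*The bias.* Evaluate everything at $x_*$. Let $h_i=t_i(x_*)-\vartheta_0$ and $h=h_0$. Since $l\le K$,

$$e_l^Th=u^TA\pi_Kh=\sum_{i=0}^Lu^TF'(\vartheta_0+h_i)\chi_ih.$$

As $F$ is quadratic, this gives the exact identity

$$V(x_*)-\theta_{0,l}=\sum_{i=0}^Lu^TF''[h_i,\chi_ih]-\tfrac12u^TF''[h,h]-u^TF'(\vartheta_0)(I-\pi_K)h.$$

Beyond coordinate $d$, the vector $h$ equals $-\vartheta_0$. With (15), this shows that $\|\chi_ih\|\le CK_i^{-\alpha}$ for every $i$. Each term containing $F''$ is therefore at most $C(d_iK_i)^{-\alpha}=Cd^{-2\alpha}$.

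By (7) and (14), the last term is at most $C\rho K^{-\alpha}\le Cn^{-\varepsilon}K^{-\alpha-\sigma}$. The total is at most $Cn^{-1/2-\varepsilon}\log n$. ∎

## D Proof of Lemma 4

For a polynomial $f=\sum_\gamma f_\gamma\Delta^\gamma$, put $[f]^2=\sum_\gamma|f_\gamma|^2n^{-|\gamma|}$. Parseval's identity on the torus $\{|\Delta_j|=n^{-1/2}\text{ for all }j\}$ gives

$$[q]\le\bar q,\qquad \sum_j[w_j]^2\le\bar w^2.$$

Each monomial of $w^T\Delta=\sum_jw_j\Delta_j$ receives contributions from at most $J+1$ indices $j$. By the Cauchy–Schwarz inequality, $[w^T\Delta]^2\le(J+1)\bar w^2/n$. Hence

$$[U]^2\le2\bar q^2+2(J+1)\bar w^2/n.$$

Write $U(\Delta)=\sum_{a=0}^{J+1}U_a[\Delta,\dots,\Delta]$ with symmetric tensors $U_a$. Since the $\xi_i$ are independent and centered, terms of $\hat U$ based on different sets of observations are orthogonal. Therefore

$$E\hat U^2=\sum_a\binom Na^{-1}E\,U_a[\xi_1,\dots,\xi_a]^2\le C\sum_an^{-a}\|U_a\|_{HS}^2.$$

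If $U_\gamma$ denotes the coefficient of $\Delta^\gamma$ in $U$, then

$$\|U_a\|_{HS}^2=\sum_{|\gamma|=a}\frac{\gamma!}{a!}|U_\gamma|^2\le\sum_{|\gamma|=a}|U_\gamma|^2.$$

Thus $E\hat U^2\le C[U]^2$. ∎

## E Proof of Theorem 1

Fix $l\le p$. Let $y_0=E_0\phi$ and $x_0=\pi_dy_0$, where the expectation treats the pilot as fixed.

By Lemma 2, $\|\tilde\vartheta-\vartheta_0\|\le\rho$ with probability tending to one. On this event, Lemma 1 and (8) give

$$\|y_0-y_*\|\le Cn^{-1/2-\varepsilon},\qquad |x_0-x_*|_*\le Cn^{-\varepsilon}. \tag{17}$$

Also, the conditional expectation of $|\tilde x-x_0|_*^2$ is at most $C(L+1)n/n_0\le C\log^2n$. So $|\tilde x-x_0|_*\le n^{\varepsilon/2}$ with probability tending to one. In the next two steps we condition on auxiliary data for which both events hold.

*Taylor polynomials.* Let $f$ be a scalar or vector valued holomorphic function on $\mathcal D$ with norm at most $\bar f$. Let $|x-x_0|_*\le1$. For large $n$, the point $\tilde x+z(x-\tilde x)$ lies in $\mathcal D$ whenever $|z|\le n^{\varepsilon/2}/4$. Cauchy's estimate in $z$ shows that the Taylor polynomial $f_a$ of degree $a$ at $\tilde x$ satisfies

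$$\|f_a(x)\|\le2\bar f,\qquad \|f_a(x)-f(x)\|\le2\bar f\,(4n^{-\varepsilon/2})^{a+1}. \tag{18}$$

Apply this to $u-l^\sigma e_l$ and to $\nabla V$, noting that $\nabla V_J=(\nabla V)_{J-1}$. By Lemma 3,

$$\|u_J(x)-l^\sigma e_l\|+\|\nabla V_J(x)\|\le C\omega_n\qquad\text{for }|x-x_0|_*\le1. \tag{19}$$

Lemma 3 also gives $|V-V(x_*)|\le C\omega_nr_0\le1$ on $\mathcal D$. Since $J\ge1/\varepsilon$, (18) yields $|V_J(x_0)-V(x_0)|\le Cn^{-1/2-\varepsilon/2}$. Combining this with (17) and Lemma 3, we obtain

$$|V_J(x_0)-\theta_{0,l}|\le Cn^{-1/2-\varepsilon/2}. \tag{20}$$

*Linearization.* Taking a Taylor polynomial is a linear operation, so

$$T(y)=V_J(\pi_dy)+u_J(\pi_dy)^T(y-y_*).$$

It follows that

$$T(y_0+\Delta)=\theta_{0,l}+l^\sigma\Delta_l+q(\Delta)+w(\Delta)^T\Delta,$$

where

$$\begin{aligned}
q(\Delta)&=V_J(x_0)-\theta_{0,l}+u_J(x_0+\pi_d\Delta)^T(y_0-y_*),\\
w(\Delta)&=u_J(x_0+\pi_d\Delta)-l^\sigma e_l+\int_0^1\nabla V_J(x_0+s\pi_d\Delta)\,ds.
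\end{aligned}$$

On the polydisc of Lemma 4 we have $|\pi_d\Delta|_*\le1$. There (17), (19) and (20) give $|q|\le Cn^{-1/2-\varepsilon/2}$ and $\|w\|\le C\omega_n$.

Expanding products shows that forming a U-statistic commutes with translation. So $\hat\theta_l$ is the U-statistic of $\Delta\mapsto T(y_0+\Delta)$, computed from $\xi_i=\phi(Z_i)-y_0$. By Lemmas 1 and 4,

$$\hat\theta_l-\theta_{0,l}=\frac1N\sum_{i\in\mathrm{main}}\{\tilde\psi_l(Z_i)-E_0\tilde\psi_l\}+o_P(n^{-1/2}), \tag{21}$$

where $\tilde\psi_l=l^\sigma\phi_l=\tilde S\tilde H^{-1}e_l$ and $\tilde H=\tilde{\mathcal I}+\rho^2I$.

*The influence function.* Let $H=S_0^*S_0+\rho^2I$ and $\delta=\|\tilde\vartheta-\vartheta_0\|$. By (11),

$$\big|\|\tilde H^{1/2}v\|-\|H^{1/2}v\|\big|\le C(\delta/\rho)\|H^{1/2}v\|.$$

Since $\delta=o_P(\rho)$, we obtain

$$\|H^{1/2}\tilde H^{-1}H^{1/2}-I\|=o_P(1). \tag{22}$$

The definition of $\psi$ gives $E_0[\psi S_0v]=v_\theta$. Hence $e_l=S_0^*\psi_l$ and $\|H^{-1/2}e_l\|\le\|\psi_l\|_{2,0}$. By (11), (12) and (22),

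$$\|\tilde\psi_l-S_0H^{-1}e_l\|_{2,0}\le M\delta\|\tilde H^{-1}e_l\|+\|H^{1/2}(\tilde H^{-1}-H^{-1})e_l\|=o_P(1).$$

Moreover, $\psi_l$ lies in the closure of the range of $S_0$. The spectral theorem therefore gives

$$S_0H^{-1}e_l=S_0S_0^*(S_0S_0^*+\rho^2I)^{-1}\psi_l\to\psi_l\quad\text{in }L^2(P_0).$$

Thus $\|\tilde\psi_l-\psi_l\|_{2,0}=o_P(1)$.

By Chebyshev's inequality conditional on the auxiliary data, we may replace $\tilde\psi_l$ by $\psi_l$ in (21). Since $E_0\psi_l=0$ and $N/n\to1$, we may also replace the main sample by the whole sample. This proves (5).

Finally, for $l,l'\le p$, (22) gives

$$\langle e_{l'},\tilde H^{-1}e_l\rangle=E_0[\psi_{l'}S_0H^{-1}e_l]+o_P(1)=E_0[\psi_{l'}\psi_l]+o_P(1).$$

Since $E_0[\psi\psi^T]=\Sigma_*^{-1}$, the last claim follows. ∎

## F Proof of Theorem 2

Take a parameter whose coordinates $k+1,\dots,2k$ vanish. Set these coordinates to $\pm\sqrt{\gamma/k}$ with independent fair signs, and increase $\theta$ by $\gamma$. In (2), this changes only $\mu_{k+1},\dots,\mu_{2k}$.

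Let $\mathcal L$ be the likelihood ratio of the resulting mixture with respect to the original law, for $n$ observations. Under the original law,

$$E\mathcal L^2=\prod_{j=k+1}^{2k}\cosh(n\gamma j^{-2\sigma}/k)\le\exp\big(\tfrac12n^2\gamma^2k^{-4\sigma-1}\big). \tag{23}$$

For $s\ge0$, the squared $\|\cdot\|_s$ norm of the perturbation is at most $\gamma^2+(2k)^{2s}\gamma$. Put $\alpha_*=\sigma+1/4$.

*(a)* We construct finitely supported points $\vartheta^{(0)}=0,\vartheta^{(1)},\dots$ with

$$\|\vartheta^{(r+1)}-\vartheta^{(r)}\|_{\alpha_*}\le\delta_r\le2^{-r-2}.$$

Each $\delta_r>0$ is chosen at the start of step $r$ and may be arbitrarily small. These points and their limit $\vartheta_0$ have $\|\cdot\|_{\alpha_*}$ norm at most $1/2$, so they are admissible.

At step $r$, perturb $\vartheta^{(r)}$ with

$$\gamma=(r+11)/\sqrt n,\qquad k=\lfloor c_rn^{1/(4\sigma+1)}\rfloor,$$

where $c_r>0$ satisfies $(2c_r)^{2\alpha_*}(r+11)\le\delta_r^2/2$. For large $n$, the block lies beyond the support of $\vartheta^{(r)}$, and the perturbation has norm at most $\delta_r$.

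For fixed $r$, the right side of (23) is bounded in $n$. By the Cauchy–Schwarz inequality, the remainder in (5) at $\vartheta^{(r)}$ also tends to zero in probability under the mixture. The influence function (4) at $\vartheta^{(r)}$ involves only coordinates whose law is unchanged. So under the mixture, $\sqrt n(\hat\theta-\theta^{(r)})$ converges to a centered normal law with variance at most $5$.

Hence, for some large $n=n_r$ and some choice of signs, the event $\sqrt{n_r}\,|\hat\theta-\theta^{(r)}|\le10$ has probability greater than $3/4$. We take $n_r$ increasing in $r$, and let $\vartheta^{(r+1)}$ be the point given by these signs. Then

$$P_{\vartheta^{(r+1)}}\big(\sqrt{n_r}\,|\hat\theta-\theta^{(r+1)}|\ge r+1\big)>3/4.$$

Require all later $\delta$'s to be so small that two conditions hold. First, $\sqrt{n_r}\,|\theta_0-\theta^{(r+1)}|\le1$. Second, the laws of $n_r$ observations under $\vartheta_0$ and $\vartheta^{(r+1)}$ are within $1/4$ in total variation. Only finitely many such requirements apply at each step. We obtain

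$$P_{\vartheta_0}\big(\sqrt{n_r}\,|\hat\theta-\theta_0|\ge r\big)>1/2\qquad\text{for every }r.$$

So $\sqrt n(\hat\theta-\theta_0)$ is not tight.

*(b)* Choose $a$ with $\max\{\alpha,\sigma\}<a<\alpha_*$. For $r\ge1$, put

$$k_r=2^r,\qquad \gamma_r=ck_r^{-2a},\qquad n_r=\lfloor k_r^{2a+2\sigma+1/2}\rfloor.$$

Start from zero and apply the perturbation $(k_r,\gamma_r)$ with probability $1/2$, independently for each $r$. For small $c$ this defines a prior on admissible points, and the bound (23) for $(k_r,\gamma_r,n_r)$ is at most $2$.

Condition on all blocks other than the $r$th. The laws of $n_r$ observations with and without the $r$th perturbation are then within $1/2$ in total variation, and the two values of $\theta$ differ by $\gamma_r$. So for any estimator, the prior mean of

$$P_\vartheta\big(|\hat\theta_{n_r}-\theta|\ge\gamma_r/2\big)$$

is at least $1/4$. By the reverse Fatou lemma, the upper limit of this probability in $r$ is at least $1/4$ at some admissible point. Since $\sqrt{n_r}\,\gamma_r\asymp k_r^{\alpha_*-a}\to\infty$, the estimator is not root-$n$ consistent there. ∎
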